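# Differentially Private Linear Programming with Equality Constraints: Exact Satisfaction and the Optimal Robustness Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Private linear programming methods that never violate a constraint work by tightening inequalities. An equation cannot be tightened slightly, and equations that depend on sensitive data have therefore been excluded from these methods. In this paper we determine when such equations can be satisfied exactly. Call a point $R$-robust if it is feasible for every database within $R$ changes of the true one. We seek the least $R$ for which an $(\epsilon,\delta)$-differentially private mechanism can always be feasible and do as well as every $R$-robust point. First, we show that for $n$ variables this radius is $(2+o(1))(n+1)\log(\epsilon/\delta)/\epsilon$ as $\delta/\epsilon\to0$. We assume no sensitivity bound, no Slater point, and no point feasible for all databases, and the lower bound needs only one equation. Next, we determine the radius for every zero pattern of the constraint matrix, up to logarithmic factors. It is $\kappa/\epsilon$, where $\kappa^2$ is the largest value of $\sum_i|T_i|^2$ over disjoint subsets $T_i$ of the row supports. For inequalities in the same model, no finite radius suffices.

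## 1 Introduction

Many constraints in a linear program are equations. They close a road, tie two allocations together, or balance a flow, and which equations apply may depend on sensitive data. A solution that satisfies them only approximately, or satisfies only most of them, may be unusable.

Benvenuti et al. (2025) privatize all of the data of a program with constraints $A(D)x\le b(D)$, and their solutions satisfy the original constraints. They assume bounded sensitivity, Slater's condition, and the existence of a point that is feasible for every database. They set aside feasible regions with empty interior as "fundamentally incompatible with privacy." Adding noise to an equation does destroy it. However, a system of equations can be tightened in another way, namely by adding further equations.

We ask how much of this tightening privacy requires, and we measure it in database changes. A private mechanism that is always feasible cannot outperform the points that stay feasible after a few changes (Proposition 2.4). The question is how many changes a point must survive before a private mechanism can be required to match it. Our contributions are:

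- We give a mechanism that tightens any system of equations in $n$ variables with radius $(2+o(1))(n+1)\log(\epsilon/\delta)/\epsilon$ (Theorem 3.1).
- We prove that this radius is optimal, including its leading constant, already for one equation (Theorem 4.1).
- We give a second mechanism that exploits the identically zero entries of $A(D)$, and we prove that it is optimal up to logarithmic factors for every zero pattern (Theorems 3.2 and 4.3). With at most $k$ nonzero entries in each row, the worst-case radius is $\tilde\Theta(\sqrt{nk}/\epsilon)$.
- We show that Slater's condition is not sufficient in this model: two inequalities in one variable can defeat every radius (Proposition 4.4).

### 1.1 Related Work

Muñoz Medina et al. (2021) guarantee feasibility when the right-hand sides of inequalities are private, and Benvenuti et al. (2024, 2025) extend this to the coefficients. The methods of Hsu et al. (2014) and Dvorkin et al. (2020) permit violations.

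A different line of work treats each constraint as one person's record and minimizes the number of violated constraints (Kaplan et al. 2025; Ene et al. 2025; Moran and Yan 2026). Chu and Zhang (2026) prove a lower bound in that model which multiplies the dimension by a logarithm. Such bounds do not transfer to our setting. Counts of violated constraints add up over independent coordinates, whereas radii do not: $n$ one-variable equations need only radius $\tilde O(\sqrt n/\epsilon)$ by Theorem 3.2. Table 1 compares the settings.

| | Muñoz Medina et al. | Benvenuti et al. | Kaplan et al. | This work |
|---|:-:|:-:|:-:|:-:|
| Private coefficients | | ✓ | ✓ | ✓ |
| Private equations | | | ✓ | ✓ |
| No sensitivity bound | | | ✓ | ✓ |
| All constraints satisfied | ✓ | ✓ | | ✓ |

*Table 1: Settings of the closest work.*

Kaplan et al. (2025) are the closest in technique. They release a subspace that occurs many times in a nested sequence, a form of the stability idea of Dwork and Lei (2009). Wang and Ye (2026) similarly select from nested robust closures. Adapting such a selection step to our problem gives radius $O(n\log(n/\delta)/\epsilon)$, so we do not claim the linear dependence on $n$ in Theorem 3.1 as a new idea. To our knowledge, the sharp constant, the matching lower bound, and both bounds for zero patterns are new.

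Our problem is also a case of private quasi-concave optimization. On a finite domain $\mathcal Y\subset\mathbb R^n$, the general solver of Afzali et al. (2026) has error $\tilde O(n^{1.5}8^{\log^*|\mathcal Y|}/\epsilon)$. Some dependence on $\mathcal Y$ is unavoidable in general (Bun et al. 2015; Cohen et al. 2023). Proposition 4.4 is a version of that known obstruction, included for contrast and proved by the Ramsey method of Alon et al. (2019).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. A *flat* is an affine subspace of $\mathbb R^n$ or the empty set, which has codimension $n+1$. We write $\mathbb R^B$ for the vectors supported on a set $B$ of coordinates. The symbols $\tilde O$ and $\tilde\Theta$ hide polynomials in $\log(mn/\delta)$, where $m$ is the number of equations.

## 2 Preliminaries and Problem Formulation

### 2.1 Linear Programming

Let $\mathcal D$ be a set of databases. Two databases are *adjacent* if they differ in one entry, and $\operatorname{dist}(D,D')$ is the length of a shortest chain of adjacent databases in $\mathcal D$ joining them. We study

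$$
\text{maximize } c^Tx\quad\text{subject to}\quad A(D)x=b(D),\quad x\in P. \tag{P}
$$

The cost $c$ and the polyhedron $P\subseteq\mathbb R^n$ are public. The maps $A:\mathcal D\to\mathbb R^{m\times n}$ and $b:\mathcal D\to\mathbb R^m$ are known but arbitrary, and we call the pair a *family*. Define

$$
F(D)=\{x:A(D)x=b(D)\},\qquad F_t(D)=\bigcap_{\operatorname{dist}(D,D')\le t}F(D').
$$

Let $\mathrm{OPT}_t(D)$ be the supremum of $c^Tx$ over $P\cap F_t(D)$. This is the value of a robust counterpart of (P) in the sense of Ben-Tal et al. (2009). The flats $F_t(D)$ shrink as $t$ grows, and adjacent databases satisfy

$$
F_{t+1}(D)\subseteq F_t(D'). \tag{1}
$$

**Definition 2.1 (Zero pattern).** Let $\mathcal S=(S_1,\dots,S_m)$ be nonempty subsets of $[n]$. A family has zero pattern $\mathcal S$ if $A(D)_{ij}=0$ for all $D$ whenever $j\notin S_i$. We set $k=\max_i|S_i|$ and

$$
\kappa(\mathcal S)=\max\Big\{\Big(\sum_{i=1}^m|T_i|^2\Big)^{1/2}: T_i\subseteq S_i \text{ pairwise disjoint}\Big\}.
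$$

### 2.2 Differential Privacy

A mechanism $\mathscr M$ is *$(\epsilon,\delta)$-differentially private*, or simply *private*, if

$$
\mathbb P[\mathscr M(D)\in E]\le e^\epsilon\,\mathbb P[\mathscr M(D')\in E]+\delta
$$

for all adjacent $D,D'$ and all events $E$ (Dwork and Roth 2014). Throughout, $0<\epsilon\le1$ and $0<\delta<\epsilon/2$. We set

$$
\lambda=\log\Big(1+\frac{e^\epsilon-1}{\delta}\Big)>1,\qquad \delta_t=\frac{e^{\epsilon t}-1}{e^\lambda-1}.
$$

Thus $\lambda=\log(\epsilon/\delta)+O(1)$, and $\delta_t\le e^{\epsilon t-\lambda}$ whenever $\epsilon t\le\lambda$. Iterating the definition gives the following standard fact.

**Lemma 2.2 (Group privacy).** *If $\mathscr M$ is private and $\operatorname{dist}(D,D')\le t$, then $\mathbb P[\mathscr M(D)\in E]\le e^{\epsilon t}\,\mathbb P[\mathscr M(D')\in E]+\delta_t$.*

### 2.3 Problem Statements

**Definition 2.3.** An *$R$-tightening* is a mechanism that outputs a flat $\tilde V$ satisfying $F_R(D)\subseteq\tilde V\subseteq F(D)$ with probability one. An *$R$-solver* is a mechanism that, with probability one, outputs either a point of $F(D)$ or the symbol $\bot$, and outputs $\bot$ only if $F_R(D)=\emptyset$.

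A tightening yields a solver by choosing a point of $\tilde V$. We prove upper bounds for tightenings and lower bounds for solvers, so each bound holds for both. Let $R^*(n)$ be the least $R$ such that every family in $n$ variables has a private $R$-solver. Define $R^*(\mathcal S)$ in the same way for families with zero pattern $\mathcal S$.

The next proposition explains why robust points are the right benchmark.

**Proposition 2.4.** *Let $\mathscr M$ be private and always output $\bot$ or a point of $P\cap F(D)$. If $\mathscr M(D)$ is a point of value at least $v$ with probability greater than $(n+1)\delta_t$, then $\mathrm{OPT}_t(D)\ge v$.*

*Proof.* See Technical Appendix B.1. ∎

In particular, a mechanism that never abstains can exist only if $F_t(D)\ne\emptyset$ for all $D$ and all $t<(\lambda-\log(n+1))/\epsilon$. An equation such as $x=b(D)$, with $b(D)$ a count, is therefore indeed incompatible with privacy. We determine what happens in the other cases.

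**Problem 1.** Construct a private $R$-tightening for every family, with $R$ as small as possible.

**Problem 2.** Reduce the radius when the zero pattern is known.

**Problem 3.** Bound $R^*(n)$ and $R^*(\mathcal S)$ from below.

## 3 Private Equality Constraints

In this section we solve Problems 1 and 2. Neither mechanism perturbs a coefficient. Both release equations that are implied by the systems of nearby databases.

### 3.1 Privacy for an Arbitrary System

The chain $F_0(D)\supseteq\dots\supseteq F_R(D)$ takes at most $n+2$ values, so some value is repeated many times. By (1), that value also occurs in the chain of each adjacent database. Algorithm 1 selects such a value.

The usual exponential weights (McSherry and Talwar 2007) would lose a factor of two, because their normalizing constant also depends on the data. We use weights that are exponential for small scores and linear for large ones, which makes the normalizing constant vary slowly.

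> **Algorithm 1: Tightening an arbitrary system**
>
> 1. For each flat $V$, let $\ell(V,D)$ be the number of $t\in\{0,\dots,R\}$ with $F_t(D)=V$.
> 2. Set $\omega(V)=\frac12$ for $V\in\{\mathbb R^n,\emptyset\}$ and $\omega(V)=1$ otherwise. Set $q(V,D)=\ell(V,D)/(2\omega(V))$.
> 3. Set $\theta=\epsilon\sqrt\lambda/(\sqrt\lambda+1)$ and $\varphi(q)=\log\big(1+e^{-\lambda}(e^{\theta q}-1)\big)$.
> 4. Output $V$ with probability proportional to $\omega(V)\varphi(q(V,D))$.

**Theorem 3.1 (Solution to Problem 1).** *If $R+1\ge 2(n+1)(\sqrt\lambda+1)^2/\epsilon$, then Algorithm 1 is an $(\epsilon,\delta)$-differentially private $R$-tightening for every family in $n$ variables.*

*Proof.* See Technical Appendix B.2. ∎

### 3.2 Privacy for a Given Zero Pattern

Algorithm 2 builds a subspace $Y\subseteq\mathbb R^{n+1}$ of equations from one row at a time. It rests on two ideas. First, the privacy budget spent on an update is proportional to the dimension that the update adds to $Y$. Second, it settles the columns of the long rows first, after which each row can add only a few dimensions.

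Let $S_i^+=S_i\cup\{n+1\}$, and define

$$
C^i_t(D)=\operatorname{span}\{(A(D')_i,-b(D')_i):\operatorname{dist}(D,D')\le t\}\subseteq\mathbb R^{S_i^+}.
$$

Write $\operatorname{sol}(Y)=\{x:h^T(x,1)=0\text{ for all }h\in Y\}$. Then $F_t(D)=\operatorname{sol}(\sum_iC^i_t(D))$.

The columns are ordered using public information only. Let $L$ be the least integer with $2^L>k+1$, and let $k_p=2^{L-p+1}$ for $p\in[L]$. Start from $B=B_0=\emptyset$. In stage $p$, as long as some row has $|S_i^+\setminus B|\ge k_p/2$, add the set $S_i^+\setminus B$ to $B$. Call the result $B_p$. Let $K^2$ be the sum of the squared sizes of all the sets added, and put

$$
\xi=\frac{\epsilon}{7K\sqrt{\log(8/\delta)}},\qquad \Lambda=\log\frac{32m(n+1)^3}{\delta},\qquad w=\Big\lceil\frac{20\Lambda}{\xi}\Big\rceil+3k_1,\qquad R=Lw-1 .
$$

> **Algorithm 2: Tightening a system with zero pattern $\mathcal S$**
>
> Set $Y=\{0\}$. For $p=1,\dots,L$, let $U^i_t=C^i_t(D)\cap\mathbb R^{B_p}$ and $W_p=\{(L-p)w,\dots,(L-p+1)w-1\}$, set $J=1$, and repeat the following while $J<k_p$.
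>
> 1. Set $\epsilon_{p,J}=\xi\sqrt{k_pJ}$ and $\gamma_{p,J}=4\Lambda/\epsilon_{p,J}$.
> 2. For $i\in[m]$ and $J\le j<2J$, give the option $(i,j)$ the score $\ell_{ij}=|\{t\in W_p:\dim(U^i_t+Y)=\dim Y+j\}|$. Give the option *pass* the score $\gamma_{p,J}+3$.
> 3. Draw an option with probability proportional to $\exp(\epsilon_{p,J}\cdot\text{score}/4)$.
> 4. On *pass*, double $J$. On $(i,j)$, abort if $\ell_{ij}=0$. Otherwise replace $Y$ by $U^i_t+Y$ for any $t$ counted by $\ell_{ij}$, and reset $J=1$.
>
> If the run did not abort and $F_R(D)\subseteq\operatorname{sol}(Y)\subseteq F(D)$, output $\operatorname{sol}(Y)$. Otherwise output $F(D)$.

**Theorem 3.2 (Solution to Problem 2).** *For every family with zero pattern $\mathcal S$, Algorithm 2 is an $(\epsilon,\delta)$-differentially private $R$-tightening with*

$$
R=O\Big(\frac{\kappa(\mathcal S)\sqrt{\log(1/\delta)}}{\epsilon}\,\log(2k)\,\log\frac{mn}{\delta}\Big).
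$$

*Proof.* See Technical Appendix B.3. ∎

The fallback in the last line is used with probability at most $\delta/8$, which the proof charges to $\delta$. One may output $\emptyset$ there instead. This keeps privacy and feasibility, and gives up accuracy only on that event.

### 3.3 Guaranteeing Feasibility

Given the output $\tilde V$ of either algorithm, we solve

$$
\text{maximize } c^Tx\quad\text{subject to}\quad x\in\tilde V\cap P. \tag{DP-P}
$$

This is post-processing, so it is private. Every feasible point of (DP-P) satisfies the constraints of (P) exactly, and the value of (DP-P) is at least $\mathrm{OPT}_R(D)$.

If the program also has private inequalities and a private cost, these can be privatized with a separate budget by the method of Benvenuti et al. (2025). Any solution of the combined program then satisfies all of the original constraints.

## 4 Accuracy

In this section we solve Problem 3. The hard instances come from a random flag $\mathbb R^n=V_0\supset V_1\supset\dots\supset V_{n+1}=\emptyset$. A point has *level* $r$ if it lies in $V_r\setminus V_{r+1}$. The flag has the property that its odd-indexed flats cannot be guessed from its even-indexed flats, and conversely. We construct a short path of databases whose two ends each hide one of these halves. The output then has odd level at one end and even level at the other, and privacy forbids so fast a change.

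**Theorem 4.1 (Solution to Problem 3, arbitrary systems).** *Let $n\ge1$. Each statement below holds for a family consisting of one equation with integer coefficients, on $\mathcal D=\{0,1\}^N$ for some $N$.*

*(i) If $s=\lfloor(\lambda-\log2)/\epsilon\rfloor\ge1$, there is no private $(2(n+1)s-1)$-solver. Consequently,*

$$
\frac{2(n+1)(\lambda-2)}{\epsilon}\le R^*(n)\le\frac{2(n+1)(\sqrt\lambda+1)^2}{\epsilon}.
$$

*(ii) If $s=\lfloor(\lambda-5)/(2\epsilon)\rfloor\ge1$, then $F_{ns-1}(D)\neq\emptyset$ for every $D$. Yet every private mechanism has a database $D$ with $F_{2ns-1}(D)\ne\emptyset$ on which it outputs a point of $F(D)$ with probability less than $1/100$.*

*Proof.* See Technical Appendix B.4. ∎

The ratio of the two bounds in (i) tends to one as $\delta/\epsilon\to0$, uniformly in $n$. Part (ii) shows that the order of the radius does not come from demanding success with probability one.

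**Remark 4.2.** Neither small sensitivity nor a common feasible point removes the obstruction. Rescaling the equation makes its sensitivity arbitrarily small. To obtain a common feasible point, replace the equation by $A(D)x=b(D)y$ and maximize $y\in[0,1]$. The origin is now feasible for every database, and a feasible output with $y>0$ yields the point $x/y\in F(D)$. By (ii), every always-feasible private mechanism has expected value below $1/100$ on some database with $\mathrm{OPT}_{2ns-1}(D)=1$.

For a zero pattern, we place an independent flag in each of the disjoint sets $T_i$ and apply a fingerprinting argument to the parities of the levels.

**Theorem 4.3 (Solution to Problem 3, zero patterns).** *If $\delta\le\epsilon/(60n)$, then every zero pattern satisfies*

$$
R^*(\mathcal S)+1\ \ge\ \max\Big\{\frac{k\lambda}{2\epsilon},\ \frac{\kappa(\mathcal S)\sqrt\lambda}{20\epsilon}\Big\}.
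$$

*This holds even if only families on $\mathcal D=\{0,1\}^N$ are considered.*

*Proof.* See Technical Appendix B.5. ∎

If also $\delta\le\epsilon^2$, Theorems 3.2 and 4.3 agree within a factor $O(\log(2k)\log(mn/\delta))$. For inequalities, with $F_t$ defined in the same way, there is no analogous result.

**Proposition 4.4.** *For every $R$ there is a family of intervals $F(D)\subset\mathbb R$ with nonempty interior, on some $\mathcal D=\{0,1\}^N$, such that $F_R(D)\neq\emptyset$ for all $D$ and no private mechanism always outputs a point of $F(D)$.*

*Proof.* See Technical Appendix B.6. ∎

## 5 Examples

**Size of the radius.** For $\epsilon=1$ and $\delta=10^{-6}$, Theorems 3.1 and 4.1 give $26(n+1)\le R^*(n)\le46(n+1)$.

**Zero patterns.** Rows with at most $k$ entries give $\kappa\le\sqrt{nk}$, and disjoint rows of size $k$ that cover $[n]$ attain this value. For a band matrix with $n$ rows of length $\sqrt n$, the radius is therefore $\tilde\Theta(n^{3/4}/\epsilon)$. On this pattern, Algorithm 1 gives only $\tilde O(n/\epsilon)$, as does applying it to each row with advanced composition.

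The row lengths alone do not determine the radius. If $m$ rows share $k-1$ columns and each has one column of its own, then $\kappa=\sqrt{k^2+m-1}$.

**Equations imposed by vote.** Suppose that each of $N$ users reports any finite set of real equations, and that an equation is imposed when at least $\tau$ users report it, where $R<\tau\le N$. There is no common feasible point and no bound on sensitivity. The flat $F_t(D)$ is cut out by the equations with at least $\tau-t$ reports, so Algorithm 1 needs only Gaussian elimination. Its output satisfies every imposed equation, and it contains every point that satisfies all equations with at least $\tau-R$ reports.

**A hard instance with few users.** The databases in Section 4 are very long, but a natural instance with $N=ns$ users is nearly as hard. Each user reports a nonempty flat, and $F(D)$ is the affine hull of the reports. Draw a flag from Lemma A.1, and let $D$ contain $s$ copies of each of $V_1,\dots,V_n$. Then $F(D)=V_1$ and $V_n\subseteq F_{ns-1}(D)$.

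Replacing the copies of $V_r$ by $\mathbb R^n$ takes $s$ changes and hides $V_r$. By Lemmas A.1 and 2.2, a private mechanism is therefore feasible on $D$ with probability at most $n(e^{\epsilon s}\eta+\delta_s)$, averaged over the flag. This is below $1/100$ when $\eta$ is small and $s\le(\lambda-\log(200n))/\epsilon$.

## 6 Conclusion

We showed that sensitive equations can be satisfied exactly under differential privacy, and we determined the robustness that this requires: asymptotically exactly for arbitrary systems, and up to logarithmic factors for each zero pattern. Our algorithms take the chains $F_t(D)$ or $C^i_t(D)$ as input, and for an unstructured family computing these chains may require enumerating nearby databases. Closing the logarithmic gap for zero patterns, and deciding whether Theorem 4.3 holds for short databases, remain open.

# Technical Appendix

## A Supporting Lemmas

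### A.1 Random Flags

Let $g$ be an $(n+1)\times(n+1)$ upper triangular matrix with unit diagonal. Define affine functions $f_r(x)=(g\,(x,1))_r$, so that $f_{n+1}=1$. For $0\le r\le n+1$, put

$$
V_r(g)=\{x:f_1(x)=\dots=f_r(x)=0\}.
$$

Then $V_0=\mathbb R^n$, the flat $V_n$ is a point, and $V_{n+1}=\emptyset$. Let $\operatorname{lev}_g(x)$ be the largest $r$ with $x\in V_r(g)$, and set $\operatorname{lev}_g(\bot)=n+1$.

**Lemma A.1 (Hidden flats).** *For every $\eta>0$ there is a random integer matrix $g$ of this form, taking finitely many values, with the following property. Let $I\subseteq[n]$ contain no two consecutive integers. Let $X$ be a random element of $\mathbb R^n\cup\{\bot\}$ whose conditional law given $g$ is a function of $(V_j(g))_{j\notin I}$. Then $\mathbb P[\operatorname{lev}_g(X)\in I]\le\eta$.*

*Proof.* Take integers $M\ge2/\eta$ and $Q\ge2n^2M/\eta$. For $r<c$, let the entries $g_{rc}$ be independent and uniform on $[Q^{c-r}]$.

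For $r\in I$, draw $\nu_r$ independently and uniformly from $[M]$. Form $g'$ from $g$ by adding $\nu_r$ times row $r+1$ to row $r$, for each $r\in I$. If $j\notin I$, the span of the first $j$ rows does not change, so $V_j(g')=V_j(g)$.

Condition on $\nu$ and on the rows outside $I$. Each entry $g_{rc}$ with $r\in I$ and $c>r$ is uniform on $Q^{c-r}$ consecutive integers, and it is shifted by a fixed integer of size at most $MQ^{c-r-1}$. The laws of $g$ and $g'$ are therefore within total variation distance $n^2M/Q\le\eta/2$.

Take $X$ independent of $\nu$ given $g$. The conditional law of $X$ given $g'$ is the same function of the flats of $g'$ with indices outside $I$. Hence

$$
\mathbb P[\operatorname{lev}_g(X)\in I]\le\mathbb P[\operatorname{lev}_{g'}(X)\in I]+\eta/2 .
$$

Now fix $g$ and $X=x$. If $\operatorname{lev}_{g'}(x)=r\in I$, then $x\in V_{r-1}(g)\setminus V_{r+1}(g)$. These sets are disjoint for different $r\in I$, so $g$ and $x$ determine $r$. Moreover, $f_r(x)+\nu_rf_{r+1}(x)=0$, while $f_r(x)$ and $f_{r+1}(x)$ are not both zero. At most one value of $\nu_r$ satisfies this. The probability on the right is thus at most $1/M\le\eta/2$. ∎

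### A.2 From Graphs to Databases

It is convenient to let the vertices of a finite graph play the role of databases, with privacy and $F_t$ defined through its edges. The next lemma shows that this loses no generality. The encoding is that of the $\mathbb Z_2$-homology cover of a graph (compare Arzhantseva et al. 2012).

**Lemma A.2.** *Assign a set $F(v)$ to each vertex of a finite graph, let $F^0$ be a nonempty set containing all of them, and fix $R$. There is a family on some $\{0,1\}^N$, using only the sets $F(v)$ and $F^0$, and there are nonempty sets $\mathcal E_v\subseteq\{0,1\}^N$, such that:*

*(a) every $D\in\mathcal E_v$ has $F(D)=F(v)$, and $F_t(D)\supseteq F_t(v)$ for $t\le R$;*

*(b) running a private mechanism on a uniformly random element of $\mathcal E_v$ is a private mechanism on the graph;*

*(c) if $2t\le R$ and $F_{2t}(v)\ne\emptyset$ for all $v$, then $F_t(D)\neq\emptyset$ for all $D$.*

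*Proof.* Add a vertex $o$, and join it to one vertex of each component by a new path of length $R+1$. This creates no new path of length at most $R$ between original vertices. A database is a subset of the edges of the enlarged graph.

For an original vertex $v$, let $\mathcal E_v$ consist of the subsets whose odd-degree vertices are exactly $o$ and $v$. It contains a path from $o$ to $v$, so it is nonempty. Set $F(D)=F(v)$ on $\mathcal E_v$, and set $F(D)=F^0$ on all remaining databases.

If $D\in\mathcal E_v$ and $D'\in\mathcal E_{v'}$ with $v\ne v'$, the odd-degree vertices of their symmetric difference are $v$ and $v'$. It therefore contains a path from $v$ to $v'$, so $\operatorname{dist}(D,D')$ is at least the distance from $v$ to $v'$ in the enlarged graph. This proves (a).

If $v$ and $v'$ are adjacent, toggling the edge $vv'$ is a bijection from $\mathcal E_v$ to $\mathcal E_{v'}$ that changes one entry. Averaging the privacy inequality over this bijection proves (b).

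For (c), if no database within distance $t$ of $D$ lies in any $\mathcal E_v$, then $F_t(D)=F^0$. If some such $D'$ lies in $\mathcal E_v$, then $F_t(D)\supseteq F_{2t}(D')\supseteq F_{2t}(v)$. ∎

For equations we take $F^0=\mathbb R^n$, given by the system $0=0$, which respects every zero pattern. By (a) and (b), a private $R$-solver on $\{0,1\}^N$ yields one on the graph.

## B Omitted Proofs

### B.1 Proof of Proposition 2.4

A strictly decreasing chain of flats starting at $\mathbb R^n$ has at most $n+1$ steps. Hence $F_t(D)$ is the intersection of at most $n+1$ of the flats $F(D')$ with $\operatorname{dist}(D,D')\le t$.

For each of these $D'$, the event that the output is a point outside $F(D')$ has probability zero on $D'$. By Lemma 2.2, it has probability at most $\delta_t$ on $D$. With positive probability, $\mathscr M(D)$ is therefore a point of $P\cap F_t(D)$ of value at least $v$. ∎

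### B.2 Proof of Theorem 3.1

Since $\varphi(0)=0$, the output is one of $F_0(D),\dots,F_R(D)$, so the mechanism is an $R$-tightening. To prove privacy, fix adjacent $D,D'$.

*Scores.* Suppose that $F_t(D)=V$ exactly for $t_1\le t\le t_2$ within $\{0,\dots,R\}$. For $t_1<t<t_2$, (1) gives

$$
V=F_{t+1}(D)\subseteq F_t(D')\subseteq F_{t-1}(D)=V .
$$

Thus $\ell(V,D')\ge\ell(V,D)-2$. If $V=\mathbb R^n$, the first inclusion alone gives $F_t(D')=V$ for $t_1\le t<t_2$. If $V=\emptyset$, the second alone gives it for $t_1<t\le t_2$. In these two cases the loss is at most one. By symmetry, $|q(V,D)-q(V,D')|\le1$ for every flat $V$.

*Weights.* The function $\varphi(q)=\log(1-e^{-\lambda}+e^{\theta q-\lambda})$ is convex, increasing and $\theta$-Lipschitz, and $\varphi(q)\ge\theta q-\lambda$. For $q\ge0$, put $y=e^{-\lambda}(e^{\theta q}-1)$ and $\beta=e^{-\lambda}(e^\theta-1)$. Bernoulli's inequality gives

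$$
\varphi(q+1)=\log(1+e^\theta y+\beta)\le e^\theta\log(1+y)+\beta=e^\theta\varphi(q)+\beta. \tag{2}
$$

The definition of $\lambda$ gives $\beta\le e^{-\lambda}(e^\epsilon-1)\le\delta$.

*Normalization.* For each $r\in\{0,\dots,n+1\}$, at most one flat of codimension $r$ has a positive score. Let $q_r(D)$ be the largest score in codimension $r$, and let $\omega_r$ be the corresponding value of $\omega$. Then $|q_r(D)-q_r(D')|\le1$, and

$$
\sum_r\omega_r=n+1,\qquad\sum_r\omega_rq_r(D)=\frac{R+1}2 .
$$

Let $Z(D)=\sum_r\omega_r\varphi(q_r(D))$ be the normalizing constant. By Jensen's inequality and the assumption on $R$,

$$
\frac{Z(D)}{n+1}\ge\varphi\Big(\frac{R+1}{2(n+1)}\Big)\ge\frac{\theta(\sqrt\lambda+1)^2}{\epsilon}-\lambda=\sqrt\lambda .
$$

It follows that $Z(D')\le Z(D)+(n+1)\theta\le e^{\theta/\sqrt\lambda}Z(D)$.

Finally, sum (2) over the flats in an event $E$ that have a positive score at $D$. Their values of $\omega$ total at most $n+1$, so

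$$
\mathbb P[\mathscr M(D)\in E]\le\frac{e^\theta Z(D')\,\mathbb P[\mathscr M(D')\in E]+(n+1)\beta}{Z(D)}\le e^{\theta+\theta/\sqrt\lambda}\,\mathbb P[\mathscr M(D')\in E]+\delta .
$$

Since $\theta+\theta/\sqrt\lambda=\epsilon$, the proof is complete. ∎

### B.3 Proof of Theorem 3.2

The last line of Algorithm 2 makes it an $R$-tightening. We must bound $R$ and prove privacy.

*The column sets.* By construction,

$$
|S_i^+\setminus B_{p-1}|<k_p\quad\text{for all } i \text{ and } p,\qquad S_i^+\subseteq B_L. \tag{3}
$$

Each row contributes at most one added set, and these sets are disjoint. Deleting the coordinate $n+1$ shortens at most one of them by one, so $K\le\kappa(\mathcal S)+1\le2\kappa(\mathcal S)$.

A set added in stage $p$ has size at least $k_p/2$. Stage 1 adds at least one set, because $k_1/2\le k+1$. Therefore

$$
\sum_pk_p|B_p\setminus B_{p-1}|\le2K^2,\qquad k_1\le2K. \tag{4}
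$$

The stated bound on $R=Lw-1$ follows.

*Good runs.* Call a run *good* if every drawn option has a score greater than the maximum score minus $\gamma_{p,J}$. One draw violates this with probability at most $e^{-\Lambda}$ times the number of options, and there are at most $2m(n+1)$ options.

A *round* is a sequence of draws that starts at $J=1$ and ends with an update, an abort, or the end of the stage. There are at most $n+1$ updates, and $L\le n+1$. A run thus has at most $2(n+1)$ rounds, each with at most $n+1$ draws. It is good with probability at least $1-\delta/8$.

In a good run, every drawn pair has $\ell_{ij}>3$, so the run does not abort. Whenever *pass* is drawn, all pairs at that scale have $\ell_{ij}<2\gamma_{p,J}+3$.

We claim that after stage $p$ of a good run,

$$
C^i_{(L-p)w}(D)\cap\mathbb R^{B_p}\subseteq Y\quad\text{for all } i. \tag{5}
$$

This is trivial for $p=0$. Assume it for $p-1$. For $t\in W_p$, the subspace $C^i_t(D)\cap\mathbb R^{B_{p-1}}$ lies in $Y$, and by (3) its codimension in $U^i_t$ is less than $k_p$. Hence $\dim(U^i_t+Y)-\dim Y<k_p$.

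Suppose that (5) fails for row $i$. At the end of the stage, this difference of dimensions then lies between $1$ and $k_p-1$ for every $t\in W_p$. The last round passed at every scale, so

$$
w=\sum_{j=1}^{k_p-1}\ell_{ij}\le\sum_{J=1,2,4,\dots,k_p/2}J(2\gamma_{p,J}+3)\le\frac{8\Lambda}{(\sqrt2-1)\xi}+3(k_p-1)<w .
$$

This contradiction proves (5).

Taking $p=L$ gives $\sum_iC^i_0(D)\subseteq Y$. Every update adds a subspace of some $C^i_R(D)$, so $Y\subseteq\sum_iC^i_R(D)$. A good run therefore never uses the fallback.

*The budget.* We bound the sum of $\epsilon_{p,J}^2$ over all draws of an arbitrary run. A round in stage $p$ that raises $\dim Y$ by $j$ ends at a scale $J\le j$, so it contributes at most $2\xi^2k_pj$. The last round of the stage, aborted or not, contributes at most $\xi^2k_p^2$.

Let $G_p$ be the increase of $\dim Y$ in stage $p$. Since $Y\subseteq\mathbb R^{B_p}$ during that stage, $G_1+\dots+G_p\le|B_p|$. The numbers $k_p$ decrease, so summation by parts and (4) give $\sum_pk_pG_p\le2K^2$. Also $\sum_pk_p^2\le\frac43k_1^2\le\frac{16}3K^2$. With $\Gamma=\log(8/\delta)$, every run satisfies

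$$
\sum\epsilon_{p,J}^2\le10\xi^2K^2\le\rho:=\frac{\epsilon^2}{4\Gamma}. \tag{6}
$$

*Privacy.* Fix adjacent $D,D'$ and a state $(p,J,Y)$. We have $C^i_t(D)\subseteq C^i_{t+1}(D')$, and the same with $D,D'$ exchanged. These inclusions survive intersecting with $\mathbb R^{B_p}$ and adding $Y$.

As in Appendix B.2, if $U^i_t+Y$ is constant on an interval of $t$ for $D$, then it takes the same value on the interior of that interval for $D'$. This has two consequences. First, each score changes by at most two, so the distributions $\pi,\pi'$ of the next draw satisfy $|\log(\pi/\pi')|\le\epsilon_{p,J}$. Second, if $\ell_{ij}\ge3$ on $D$, then drawing $(i,j)$ produces the same new $Y$ on both databases.

Let $X$ be the sum of $\log(\pi/\pi')$ over the options drawn in the run on $D$. We bound it by the usual filter argument (Feldman and Zrnic 2021). Bun and Steinke (2016) show that $|\log(\pi/\pi')|\le\epsilon_0$ implies

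$$
\mathbb E_\pi[(\pi/\pi')^\alpha]\le e^{\alpha(\alpha+1)\epsilon_0^2/2}\qquad\text{for all }\alpha>0.
$$

Thus $\exp(\alpha X-\frac{\alpha(\alpha+1)}2\sum\epsilon_{p,J}^2)$, with both sums taken over the draws made so far, is a supermartingale. Use (6) and Markov's inequality with $\alpha=2\Gamma/\epsilon$ to obtain

$$
\mathbb P[X>\epsilon]\le e^{\alpha(\alpha+1)\rho/2-\alpha\epsilon}=e^{-3\Gamma/2+\epsilon/4}\le\delta/8 .
$$

Let $\mathscr M_0$ denote the algorithm without its fallback. By the second consequence above, a good run on $D$ is also a possible run on $D'$, with the same subspaces and with $e^{-X}$ times the probability. Hence

$$
\mathbb P[\mathscr M(D)\in E]\le e^\epsilon\,\mathbb P[\mathscr M_0(D')\in E]+\frac{2\delta}8\le e^\epsilon\,\mathbb P[\mathscr M(D')\in E]+\frac{(2+e)\delta}{8}.
$$

The last term is less than $\delta$. ∎

### B.4 Proof of Theorem 4.1

*The graph.* Fix an integer $s\ge1$, and draw $g$ from Lemma A.1. For an integer $u\in[-s,s]$, define the times

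$$
\tau_r(u)=(2r-1)s+(-1)^ru,\qquad r=1,\dots,n+1 .
$$

They are nonnegative and nondecreasing in $r$. Let $\Phi(g,u)=(\Phi_t)_{t\ge0}$ be the chain of flats with $\Phi_t=V_r(g)$, where $r$ is the number of these times that are at most $t$.

The vertices of the graph are the distinct chains $\Phi(g,u)$, and $\Phi(g,u)$ is joined to $\Phi(g,u+1)$. Set $F(\Phi)=\Phi_0$. Since $\tau_2(u)>0$, this flat is $\mathbb R^n$ or $V_1(g)$, and it is given by one equation with integer coefficients.

Along an edge each $\tau_r$ moves by one, so adjacent chains satisfy $\Phi_{t+1}\subseteq\Phi'_t$. By induction along paths, $F_t(\Phi)\supseteq\Phi_t$. We use three facts.

1. For $r\in[n]$, we have $\tau_{r+1}(u)-\tau_r(u)=2(s-(-1)^ru)$. Thus $V_r$ is absent from the chain when $u=(-1)^rs$.
2. We have $\tau_1(s)=0$, so $F(\Phi(g,s))=V_1(g)$.
3. We have $\tau_{n+1}(u)\ge2ns$, so $F_{2ns-1}$ is nonempty at every vertex. At $u=(-1)^{n+1}s$, we have $\tau_{n+1}(u)=2(n+1)s$, so $F_{2(n+1)s-1}$ is nonempty there.

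Let $\mathscr M$ be private on this graph, and define

$$
p_u(E)=\mathbb P\big[\operatorname{lev}_g(\mathscr M(\Phi(g,u)))\in E\big],
$$

where the probability includes $g$. Applying Lemma 2.2 for each $g$ and averaging gives

$$
p_u(E)\le e^{\epsilon|u-u'|}p_{u'}(E)+\delta_{|u-u'|}. \tag{7}
$$

Let $I_+$ and $I_-$ be the even and the odd elements of $[n]$. Fact 1 and Lemma A.1 give

$$
p_s(I_+)\le\eta,\qquad p_{-s}(I_-)\le\eta. \tag{8}
$$

*Part (i).* Suppose that $\mathscr M$ is a $(2(n+1)s-1)$-solver. By Fact 2, level $0$ has probability zero at $u=s$. By Fact 3, level $n+1$ has probability zero at $u=(-1)^{n+1}s$. Thus (8) extends to $p_s(\text{even})\le\eta$ and $p_{-s}(\text{odd})\le\eta$. By (7),

$$
1=p_0(\text{even})+p_0(\text{odd})\le2(e^{\epsilon s}\eta+\delta_s).
$$

The choice of $s$ gives $\delta_s<1/2$, so this is a contradiction when $\eta$ is small. Lemma A.2 transfers the conclusion to $\{0,1\}^N$.

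Hence $R^*(n)\ge2(n+1)\lfloor(\lambda-\log2)/\epsilon\rfloor\ge2(n+1)(\lambda-2)/\epsilon$. The upper bound on $R^*(n)$ is Theorem 3.1.

*Part (ii).* By Fact 2, the output at $u=s$ is a feasible point exactly when its level lies in $[n]$. By (7) and (8),

$$
p_s([n])\le\eta+e^{2\epsilon s}\eta+\delta_{2s}.
$$

Here $\delta_{2s}\le e^{-5}$, so the right side is below $1/100$ when $\eta$ is small. Given a private mechanism on $\{0,1\}^N$, apply this bound to the graph mechanism of Lemma A.2(b). Some $g$ and some $D\in\mathcal E_{\Phi(g,s)}$ then have success probability below $1/100$. The claims about $F_{2ns-1}$ and $F_{ns-1}$ follow from Fact 3 and Lemma A.2(a) and (c). ∎

### B.5 Proof of Theorem 4.3

The assumption on $\delta$ gives $\lambda\ge4$ and $e^\lambda\ge n$. Put $a=\lfloor\lambda/(2\epsilon)\rfloor\ge\lambda/(4\epsilon)$. Suppose that every family on $\{0,1\}^N$ with pattern $\mathcal S$ has a private $R$-solver.

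Apply Theorem 4.1(i) to a longest row, with all other rows equal to $0=0$. This gives $R\ge2(k+1)a\ge k\lambda/(2\epsilon)$, which is the first bound.

For the second bound we use fingerprinting (Bun et al. 2014), combined with group privacy as in Steinke and Ullman (2016). Let the sets $T_i$ attain $\kappa(\mathcal S)$. Below, $i$ ranges over the at most $n$ rows with $n_i=|T_i|\ge1$. Set

$$
d_i=\Big\lceil\frac{R+1}{2n_ia}\Big\rceil\le\frac{R+1}{n_ia},\qquad s_i=ad_i,
$$

where the inequality uses $R\ge2n_ia$.

For each $i$, take the graph of Appendix B.4 in the variables $T_i$, with $s=s_i$, $\eta=1/4$, and an independent matrix $g_i$. Place its equation in row $i$. Form the product graph in which one step may move every factor along one edge or leave it fixed. This family has zero pattern $\mathcal S$, and by Lemma A.2 it has a private $R$-solver.

Since $R\le2n_is_i-1$, Fact 3 shows that $F_R$ is nonempty at every vertex. The solver therefore always outputs a feasible point $x$.

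Run the solver at the vertex $(\Phi(g_i,u_i))_i$. Let $y_i=1$ if the restriction of $x$ to $T_i$ has odd level for $g_i$, and let $y_i=-1$ otherwise. Fact 2 and (8) show that, for any fixed values of the other coordinates of $u$,

$$
\mathbb E[y_i]\ge\tfrac12\ \text{ if }u_i=s_i,\qquad\mathbb E[y_i]\le-\tfrac12\ \text{ if }u_i=-s_i. \tag{9}
$$

Independently draw $v_i$ uniformly from the $d_i$ values $-d_i+1,-d_i+3,\dots,d_i-1$, and draw uniform signs $\sigma_i$. Let $y^0$ be the sign vector obtained at $u=av$, and let $y^1$ be the one obtained at $u=a(v+\sigma)$. Define

$$
H^j=\sum_i\frac{\sigma_iy^j_i}{d_i}\quad(j=0,1),\qquad W^2=\sum_i\frac1{d_i^2}.
$$

Averaging $\sigma_iy_i^1$ over $\sigma_i$ and $v_i$ gives a telescoping sum. By (9), $\mathbb E[\sigma_iy^1_i]\ge1/(2d_i)$, and so $\mathbb E[H^1]\ge W^2/2$.

On the other hand, $y^0$ is independent of $\sigma$, so Hoeffding's inequality gives $\mathbb P[H^0>W\sqrt{2\lambda}]\le e^{-\lambda}$. For fixed $(g,v,\sigma)$, the two vertices are within distance $a$. Lemma 2.2 then gives

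$$
\mathbb P[H^1>W\sqrt{2\lambda}]\le e^{\epsilon a-\lambda}+\delta_a\le2e^{-\lambda/2}.
$$

Since $H^1\le W\sqrt n$ always, we conclude that

$$
\frac{W^2}2\le W\sqrt{2\lambda}+2W\sqrt n\,e^{-\lambda/2}.
$$

Hence $W\le2\sqrt{2\lambda}+4\le5\sqrt\lambda$. The bound on $d_i$ gives $W\ge a\,\kappa(\mathcal S)/(R+1)$, and therefore $R+1\ge\kappa(\mathcal S)\sqrt\lambda/(20\epsilon)$. ∎

### B.6 Proof of Proposition 4.4

Let $h=4R+1$, and fix an integer $M>e^\epsilon/(\frac12-\delta)$. By Ramsey's theorem, there is an integer $U$ such that every two-coloring of the $2h$-element subsets of $[U]$ has a set of size $2hM$ all of whose $2h$-element subsets have the same color.

The vertices are the sequences $z_1<\dots<z_{2h}$ in $[U]$, and $F(z)=[z_1,z_{2h}]$. Write $\operatorname{rk}_z(x)=|\{j:z_j\le x\}|$. Join $z$ and $z'$ if $|\operatorname{rk}_z(x)-\operatorname{rk}_{z'}(x)|\le2$ for all $x$.

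If $z'$ is within distance $2R$ of $z$, then $1\le\operatorname{rk}_{z'}(z_h)\le2h-1$. Thus $z_h\in F_{2R}(z)$. Lemma A.2, with radius $2R$ and $F^0=[0,U+1]$, gives a family on $\{0,1\}^N$ with $F_R(D)\neq\emptyset$ for every $D$. It remains to rule out an always-feasible private mechanism $\mathscr M$ on the graph.

Color $z$ by a parity that $\operatorname{rk}_z(\mathscr M(z))$ takes with probability at least $1/2$. Take a set of size $2hM$ as above, and split it into consecutive blocks.

- If its color is odd, use $h$ blocks, each consisting of $M$ consecutive pairs.
- If its color is even, use a block of $M$ single points, then $h-1$ blocks of $M$ pairs, then a block of $M$ single points.

For $\mu\in[M]$, let $z^\mu$ consist of the $\mu$-th item of every block. These $M$ vertices are pairwise adjacent.

Let $E_\mu$ be the set of points of $F(z^\mu)$ whose rank has the common parity. It is the union of the half-open intervals spanned by the chosen pairs, together with the last single point in the even case. The sets $E_\mu$ are therefore disjoint. Privacy gives $\mathbb P[\mathscr M(z^1)\in E_\mu]\ge e^{-\epsilon}(\frac12-\delta)$ for each $\mu$, and these probabilities sum to more than one. This is a contradiction. ∎
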